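\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}

\title{Interpolating Tensor Trains to High Relative Accuracy on Most Entries: Algorithms and a Conditionally Sharp Precision Threshold}
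\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross interpolation builds a tensor train (TT) from a small number of tensor entries. Computed entries carry relative errors, whereas the usual error bounds are absolute, and in high dimensions an absolute bound can exceed almost every entry by an exponential factor. In this paper, we ask how many correct digits survive interpolation. The target has order $d$, mode size $n$, and TT rank $r$, and its entries are available with arbitrary relative errors of size $\mu$. Accuracy is required outside a set of probability $\eta$, under a distribution that can be sampled. We give a polynomial time algorithm whose entrywise relative error is $\kappa^2\mu$ times a polynomial in $d,n,r,1/\eta$, where $\kappa$ bounds the condition number of the sampled entries with respect to the TT cores. Its output has the size of a TT, but is evaluated by a regularized recursion. If pseudorandom functions exist in $\mathrm{NC}^1$, no polynomial time algorithm can lower the exponent $2$, even for $n=2$ and $r=10$. We also remove $\kappa$ in two cases. When entries are sampled in proportion to a power $\alpha\ge1$ of their magnitude, as for densities and wave functions, every TT has polynomially bounded $\kappa$ with high probability. For a known product distribution, a second algorithm returns a TT with relative error $\mathcal{O}(d^2r\mu/\eta)$. For each fixed $r$, its cost and output ranks are polynomial in $d$, $n$, $1/\eta$, and the exponent range of the entries.
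\end{abstract}

\section{Introduction}\label{sec:intro}

Distribution functions in kinetic theory, probability densities, and wave functions lead to tensors with $n^d$ entries. The tensor-train (TT) format~\cite{Ose} replaces such a tensor by $\mathcal{O}(dnr^2)$ numbers, where $r$ is the TT rank. Cross interpolation~\cite{OT} computes these numbers from a few fibers of the tensor. It is used for high precision integration~\cite{DS} and for approximating densities~\cite{DAFS}, among other tasks.

The error theory of TT cross interpolation is stated in absolute terms. Savostyanov~\cite{Sav} and Osinsky~\cite{Osi} work in the Chebyshev norm. Qin et al.~\cite{Qin} work in the Frobenius norm and allow additive measurement errors. Hayes, Qiu, and Shi~\cite{HQS} improve a given skeleton by uniform oversampling and oblique projections, and they also prove Frobenius norm bounds.

The last experiment in~\cite{HQS} points to a different question. There, each entry of the target $\T$ is perturbed in the relative sense, to $(1+\mu\mathcal{Y})\T$, and the sampled error of the result is seen to follow the noise level $\mu$. Floating-point evaluation produces the same kind of noise. Absolute bounds say little in this setting. For example, the rank one tensor $2^{x_1+\dots+x_d}$ on $\{0,1\}^d$ has root mean square $(5/2)^{d/2}$, while most of its entries have size $2^{d/2+\mathcal{O}(\sqrt d)}$. An approximation with an exponentially small relative Frobenius error can therefore set most entries to zero. In the spirit of high relative accuracy in matrix computations~\cite{DDHK}, we ask: \emph{if the available entries have $b$ correct bits, how many correct bits can an efficient algorithm deliver for the entries that it has not read?}

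Learning theory answers some neighboring questions. With exact entries, a TT is a multiplicity automaton, and it can be learned in polynomial time under any distribution~\cite{BBBKV}; see also~\cite{KKMZ}. Liu and Moitra~\cite{LM} learn low rank probability distributions in total variation from conditional samples, at a cost polynomial in the inverse accuracy. Golowich, Liu, and Shetty~\cite{GLS} handle additive errors when the low rank factors are bounded. The last two works keep errors from compounding by solving convex programs at evaluation time, and we use this idea as well. To our knowledge, entrywise relative accuracy for TT interpolation has not been analyzed. It poses two challenges:
\begin{enumerate}[leftmargin=*,noitemsep]
\item The sampled fibers can span exponentially many orders of magnitude, so the noise in one entry can be far larger than another entry. No single truncation threshold suits all of them.
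\item The size of the intermediate vectors along the train depends on the entry being evaluated, and it is not observed. It has to be estimated without compounding the estimation errors over the $d$ dimensions.
\end{enumerate}
We use three strategies against them.
\begin{itemize}[leftmargin=*,noitemsep]
\item We equilibrate oversampled fibers by a linear program in their exponents, in the manner of~\cite{ON}. We show that \emph{every} feasible scaling remains valid for most unseen entries.
\item We replace the inverses in the cross formula by regularized inverses, with a regularizer that is carried along the train. The recursion also provides an error ellipsoid, from which we read off the missing sizes.
\item For product distributions, we first find the magnitude of most entries within a constant factor. We then oversample separately in each class of similar prefixes, which recovers the remaining digits.
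\end{itemize}

In this paper, we prove three results. Each concerns an entry drawn from a distribution $\pi$, and we write $\mu=2^{-b}$. The first algorithm, \textbf{TT-Rel-Scale}, runs in polynomial time for any $\pi$ and any rank. Except with probability $\eta$, it loses at most $2\log_2\kappa+\mathcal{O}(\log(dnr/\eta))$ bits, where $\kappa$ bounds the condition number of the sampled entries (Theorem~\ref{thm:scale}). For $\pi\propto|\T|^\alpha$ with $\alpha\ge1$, the loss is $\mathcal{O}(\log(dnr/\eta))$ bits for every TT (Corollary~\ref{cor:mass}). The second algorithm, \textbf{TT-Rel-Strat}, loses $\mathcal{O}(\log(dr/\eta))$ bits for every TT under a known product distribution, whatever the conditioning. It runs in polynomial time for each fixed rank (Theorem~\ref{thm:strat}). Finally, if pseudorandom functions exist in $\mathrm{NC}^1$, then $(2-\varepsilon)\log_2\kappa$ bits do not suffice for any polynomial time algorithm to predict even the sign of an entry under a general $\pi$ (Theorem~\ref{thm:hard}). Under this assumption, $b\approx2\log_2\kappa$ is thus the worst-case threshold for efficient interpolation.

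Neither algorithm assumes incoherence, a singular value gap, or good initial pivots. They do have limitations. The output of the first is not a TT. The output of the second is a TT with ranks much larger than $r$. The polynomial factors are large, and we report no numerical tests.

Section~\ref{sec:prelim} fixes the notation and the noise model and introduces the regularized cross formula. Section~\ref{sec:alg} presents the two algorithms with their error bounds, and Section~\ref{sec:hard} presents the lower bound. The appendices contain the proofs of the theorems.

\section{Tensor notations, relative noise, and a regularized cross formula}\label{sec:prelim}

This section states the problem and proves the deterministic estimate that both algorithms share.

\subsection{Tensor notations}
Tensors are real and are indexed by words $x=(x_1,\dots,x_d)\in[n]^d$, with $d,n\ge2$. The prefix and suffix of $x$ at separation $k$ are $x_{\le k}$ and $x_{>k}$. For a list $\I$ of prefixes and a list $\J$ of suffixes, $\X(\I,\J)$ and $\X(\I,a,\J)$ are the matrices of entries at the concatenated words. The lists $\I_{\le0}$ and $\J_{>d}$ contain only the empty word. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $C,C_0$ for absolute constants. Costs count arithmetic operations, with the SVD and linear programming as subroutines. Remark~\ref{rem:bits} treats the bit complexity of the first algorithm.

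\subsection{Tensor-train format and relative noise}
A TT representation of $\T$ with core sizes at most $r$ is a factorization
\[
\T(x)=A_1(x_1)A_2(x_2)\cdots A_d(x_d),
\]
where each $A_k(a)$ has at most $r$ rows and columns. Its partial products are the row vector $L_k(x)=A_1(x_1)\cdots A_k(x_k)$ and the column vector $R_k(x)=A_{k+1}(x_{k+1})\cdots A_d(x_d)$, with $L_0=R_d=1$. They depend only on the prefix and the suffix, respectively.

An algorithm knows $r$ and $\mu$. It can read entries of a tensor $\X$ that satisfies
\begin{equation}\label{eq:noise}
|\X(x)-\T(x)|\le\mu\,|\T(x)|\quad\text{for all }x,\qquad 0<\mu\le1/5.
\end{equation}
The errors are otherwise arbitrary. In particular, $\X$ can be any tensor that has an entrywise relative approximation of TT rank $r$. The algorithm can also sample words from a distribution $\pi$. It returns an approximation $\tilde\T$ that is evaluated without further access to $\X$. All probabilities refer to the run of the algorithm together with an independent test word $x\sim\pi$. An exceptional set cannot be avoided, because a tensor with one nonzero entry has rank one and cannot be told from zero with few queries.

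The condition number of an entry, in a given representation, is
\[
\kappa(x)=\max_{1\le k\le d}\frac{\|L_{k-1}(x)\|\,\|A_k(x_k)\|\,\|R_k(x)\|}{|\T(x)|}\ \ge1,
\]
with $\kappa(x)=\infty$ if $\T(x)=0$. It is the largest factor by which a normwise relative perturbation of a single matrix $A_k(x_k)$ is amplified in $\T(x)$.

\subsection{A regularized cross formula}\label{sec:recursion}
The classical cross formula is $G_1H_1^{-1}G_2\cdots H_{d-1}^{-1}G_d$, with $G_k=\X(\I_{\le k-1},x_k,\J_{>k})$ and $H_k=\X(\I_{\le k},\J_{>k})$. We regularize it as follows, for any matrices $G_k,H_k$ of compatible sizes and a parameter $\nu>0$.

Start with $v_1=G_1$ and $Q_1=0$. At step $k$, choose a weight $s_k>0$, a set $\cS_k$ of columns, and a symmetric matrix $P_k\succeq Q_k(\cS_k,\cS_k)+\nu^2s_k^2I$. Define a symmetric matrix $Q_{k+1}$ by
\begin{equation}\label{eq:rec}
c^TQ_{k+1}c=\min_{{\rm supp}(c')\subseteq\cS_k}\Bigl\{c'^TP_kc'+s_k^2\,\|H_kc'-G_{k+1}c\|^2\Bigr\}.
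\end{equation}
The minimizer has the form $c'=F_kc$, and we set $v_{k+1}=v_kF_k$. If all columns are kept, then
\[
F_k=\bigl(H_k^TH_k+s_k^{-2}P_k\bigr)^{-1}H_k^TG_{k+1},
\]
so the scalar $v_d$ is the cross formula with Tikhonov inverses. The update of $Q_k$ is a Riccati recursion, as in Kalman filtering~\cite{Kal}. The next lemma is a least squares form of the telescoping argument of~\cite{GLS}.

\begin{lemma}[Error ellipsoid]\label{lem:ellipsoid}
Let $w_0=1$, and let the row vectors $w_j$, $1\le j<k$, satisfy
\begin{equation}\label{eq:hyp}
\|w_j\|\le s_j,\qquad \|w_{j-1}G_j-w_jH_j\|\le\nu s_j .
\end{equation}
Then $|(v_k-w_{k-1}G_k)c|^2\le2(k-1)\,c^TQ_kc$ for every $c$.
\end{lemma}

\begin{proof}
Both sides vanish for $k=1$. For the induction step, put $c'=F_kc$. Then
\[
(v_{k+1}-w_kG_{k+1})c=(v_k-w_{k-1}G_k)c'+(w_{k-1}G_k-w_kH_k)c'+w_k(H_kc'-G_{k+1}c).
\]
In magnitude, the three terms are at most $(2(k-1)c'^TQ_kc')^{1/2}$, $\nu s_k\|c'\|$, and $s_k\|H_kc'-G_{k+1}c\|$. By the Cauchy--Schwarz inequality and~\eqref{eq:rec}, the square of their sum is at most $2k\,c^TQ_{k+1}c$.
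\end{proof}

\section{Relative accuracy interpolation for the tensor-train format}\label{sec:alg}

To apply Lemma~\ref{lem:ellipsoid}, we need scalings that turn relative noise into small absolute noise, and weights $s_k$ of the right size. The two algorithms in this section find them in different ways.

\subsection{Scaling approach for arbitrary distributions}
Draw $p$ independent words $z^1,\dots,z^p$ from $\pi$. For $1\le k<d$, let $\I_{\le k}$ and $\J_{>k}$ list their prefixes and suffixes. These lists are nested, and all fibers can be read in one parallel round. Write $\langle t\rangle=2^{\lceil\log_2|t|\rceil}$ and $\langle0\rangle=0$. We look for positive scale factors $\ell_k(i)$, $\gamma_k(a)$, $\rho_k(j)$, with $\ell_0=\rho_d=1$, and for the smallest $\hat\kappa$ such that
\begin{equation}\label{eq:LP}
\begin{aligned}
\langle\X(z^i_{\le k-1},a,z^j_{>k})\rangle&\le\ell_{k-1}(i)\gamma_k(a)\rho_k(j),&\quad \ell_{k-1}(i)\gamma_k(z^i_k)\rho_k(i)&\le\hat\kappa\,\langle\X(z^i)\rangle,&\quad&1\le k\le d,\\
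\langle\X(z^i_{\le k},z^j_{>k})\rangle&\le\ell_k(i)\rho_k(j),& \ell_k(i)\rho_k(i)&\le\hat\kappa\,\langle\X(z^i)\rangle,&&1\le k<d,
\end{aligned}
\end{equation}
for all $i,j,a$. After taking base two logarithms, this is a linear program with integer data. The constraints on the left make all entries of
\begin{equation}\label{eq:scaled}
\bar G_k(a)_{ij}=\frac{\X(z^i_{\le k-1},a,z^j_{>k})}{\ell_{k-1}(i)\gamma_k(a)\rho_k(j)},\qquad
(\bar H_k)_{ij}=\frac{\X(z^i_{\le k},z^j_{>k})}{\ell_k(i)\rho_k(j)}
\end{equation}
at most one in magnitude. Those on the right keep the entries at the sampled words from becoming too small.

\begin{algorithm}[ht]
\caption{TT-Rel-Scale: construction from equilibrated fibers.}\label{alg:build}
\begin{algorithmic}[1]
\Require Entries of $\X$, samples from $\pi$, rank $r$, noise level $\mu$, sample size $p$.
\Ensure Matrices $G_k(a),H_k$ of size at most $r\times r$, and scalars $\gamma_k(a),K,\nu$.
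\State Draw $z^1,\dots,z^p$, and read $\X(\I_{\le k-1},a,\J_{>k})$ for all $k$ and $a$.
\State Solve~\eqref{eq:LP}, form~\eqref{eq:scaled}, and set $K=3\hat\kappa$ and $\nu=5p\sqrt n\,\mu$.
\State If~\eqref{eq:LP} is infeasible or $216\,dp\nu K^2>1$, stop and take $\tilde\T=0$.
\For{$1\le k\le d-1$}
\State Let $U_k$ hold $r$ dominant left singular vectors of $[\bar H_k,\bar G_{k+1}(1),\dots,\bar G_{k+1}(n)]$.
\State Let $V_k$ hold $r$ dominant left singular vectors of $[\bar H_k^T,\bar G_k(1)^T,\dots,\bar G_k(n)^T]$.
\EndFor
\State Set $H_k=U_k^T\bar H_kV_k$ and $G_k(a)=U_{k-1}^T\bar G_k(a)V_k$, with $U_0=V_d=1$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{TT-Rel-Scale: evaluation of one entry.}\label{alg:eval}
\begin{algorithmic}[1]
\Require The output of Algorithm~\ref{alg:build} and a word $x$.
\Ensure The value $\tilde\T(x)$.
\State Set $G_k=G_k(x_k)$ for all $k$, $v_1=G_1$, and $Q_1=0$.
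\For{$1\le k\le d-1$}
\State Set $t_k=\max\{0,\lambda_{\max}(v_k^Tv_k-4dQ_k)\}^{1/2}$. If $t_k=0$, return $0$.
\State Apply~\eqref{eq:rec} with all columns, $s_k=4Kt_k$, and $P_k=Q_k+\nu^2s_k^2I$.
\EndFor
\State Return $v_d\prod_{k=1}^d\gamma_k(x_k)$.
\end{algorithmic}
\end{algorithm}

As in~\cite{HQS}, Algorithm~\ref{alg:build} compresses the oversampled fibers through orthonormal bases. It reads at most $dnp^2$ entries and stores $\mathcal{O}(dnr^2)$ numbers. Algorithm~\ref{alg:eval} costs $\mathcal{O}(dr^3)$ operations. In its line~3, $t_k$ measures the part of $v_k$ that the error ellipsoid cannot explain. The analysis compares $t_k$ directly with the true intermediate vector, and never with $t_{k-1}$, so errors in the weights do not compound. Appendix~\ref{app:scale} proves the next two results.

\begin{theorem}\label{thm:scale}
Let $\T$ have a representation with core sizes at most $r$, let $\X$ satisfy~\eqref{eq:noise}, and let $\pi$ be any distribution with $\pi\{x:\kappa(x)>\kappa\}\le\delta$. For $\eta\in(0,1)$, take
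\[
p=\bigl\lceil C_0\,\eta^{-1}d\,(r^2+n)\log d\,\log(2/\eta)\bigr\rceil .
\]
Then, with probability at least $1-\eta-p\delta$, Algorithms~\ref{alg:build} and~\ref{alg:eval} give
\[
|\tilde\T(x)-\T(x)|\le C\,dp^2\sqrt n\;\kappa^2\mu\,|\T(x)| .
\]
\end{theorem}

The algorithm is given neither $\kappa$ nor the representation, so the bound holds for the best representation. The proof also gives an a posteriori version: with probability at least $1-\eta$, either~\eqref{eq:LP} is infeasible or the bound holds with the computed $\hat\kappa$ in place of $\kappa$.

The entries that carry the mass of a TT are always well conditioned, even if the cores have mixed signs. This gives a bound without a condition number.

\begin{corollary}\label{cor:mass}
Let $\T\ne0$ have TT ranks at most $r$, let $\X$ satisfy~\eqref{eq:noise}, and let $\pi$ be proportional to $|\T|^\alpha$ or to $|\X|^\alpha$, with $1\le\alpha<\infty$. With $p$ as above and with probability at least $1-2\eta$, the relative error of $\tilde\T(x)$ is at most $C\,d^3r^6p^4\sqrt n\,\eta^{-2}\mu$.
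\end{corollary}

The case $\alpha=1$ covers densities and hidden Markov models, and $\alpha=2$ covers real matrix product states. Only samples and unnormalized point values are needed, and their number does not depend on $\mu$.

\subsection{Stratified approach for product distributions}
Under the uniform distribution, typical entries can be very ill conditioned, and then no single scaling suits them all. For a product distribution $\pi$, we can instead give each class of similar prefixes its own scaling.

Assume that the nonzero entries of $\X$ have magnitudes in $[2^{-B},2^B]$, with an integer $B\ge1$. Write $s\approx t$ if $s=t=0$ or $e^{-1/d}\le|s/t|\le e^{1/d}$. Set
\[
p=\lceil8dr/\eta\rceil,\qquad\nu=7p\mu,\qquad\theta=\frac{\eta}{12d^2p^2},\qquad M=\bigl\lceil C_0\,\theta^{-1}r\log(ndBr/\theta)\bigr\rceil .
\]
The first loop of Algorithm~\ref{alg:strat} builds sets $\cP_k$ of representative prefixes, with transitions between them. It is a version, for relative errors, of the prefix covers of Gopalan, Klivans, and Meka~\cite{GKM}. Following the transitions along a word $x$ gives representatives $u_k\in\cP_k$, starting from the empty word $u_0$. For $u\in\cP_k$, let $D(u)$ be the diagonal matrix with entries $|\X(u,y)|$, $y\in\J_{>k}$. With the row lists $\I(u)$ from line~6, define
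\begin{equation}\label{eq:stratGH}
H_k=\X(\I(u_k),\J_{>k})D(u_k)^\dagger,\qquad G_k=\bigl[\X(\I(u_{k-1}),x_k,\J_{>k})D(u_k)^\dagger\bigr]_r,
\end{equation}
where $[\cdot]_r$ is a best approximation of rank at most $r$ and $\I(u_0)=\I_{\le0}$.

To obtain a TT, we allow the regularizer only finitely many values. We run~\eqref{eq:rec} with
\begin{equation}\label{eq:stratP}
s_k=2,\qquad\cS_k=\{i:Q_k(i,i)\le180\,d\nu^2\},\qquad P_k=V\hat ZV^T+6\nu^2I .
\end{equation}
Here $V$ is a fixed orthonormal basis of the row space of $G_k(:,\cS_k)$. The matrix $\hat Z$ is $V^TQ_k(\cS_k,\cS_k)V$ with each entry rounded to the nearest multiple of $4\nu^2/r$. The approximation is $\tilde\T(x)=|\X(u_d)|\,v_d$.

\begin{algorithm}[ht]
\caption{TT-Rel-Strat: TT construction by stratified oversampling.}\label{alg:strat}
\begin{algorithmic}[1]
\Require Entries of $\X$, a product distribution $\pi$, and $r,\mu,B,\eta$.
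\Ensure TT cores of $\tilde\T$.
\State If $\mu>1/(5d)$, return $\tilde\T=0$. Let $\cP_0$ contain only the empty word.
\For{$1\le k\le d$}
\State Draw $M$ test suffixes $y$. Call $u,u'$ \emph{close} if $\X(u,y)\approx\X(u',y)$ for all of them.
\State Choose a maximal set $\cP_k\subseteq\cP_{k-1}\times[n]$ in which no two members are close.
\State Give each element of $\cP_{k-1}\times[n]$ a transition to a close member of $\cP_k$.
\EndFor
\State For $1\le k<d$, draw a list $\J_{>k}$ of $p$ suffixes from $\pi$. For each $u\in\cP_k$, draw a list $\I(u)$ of $p$ prefixes from $\pi$ conditioned on $u_k=u$. All draws are independent.
\State List the reachable states $\sigma_k=(u_k,\cS_k,P_k)$, for $k=1,\dots,d-1$ in turn.
\State For each letter, place $G_1$ in block $\sigma_1$ of the first core, $F_k$ in block $(\sigma_k,\sigma_{k+1})$ of core $k+1<d$, and $|\X(u_d)|F_{d-1}$ in block $\sigma_{d-1}$ of the last core. All other blocks are zero.
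\end{algorithmic}
\end{algorithm}

The conditional draws in line~6 use dynamic programming on the transitions. If $u$ has probability zero, $\I(u)$ is arbitrary. Appendix~\ref{app:strat} proves the following bound.

\begin{theorem}\label{thm:strat}
Let $\T$ have TT ranks at most $r$, and let $\X$ satisfy~\eqref{eq:noise} and have nonzero magnitudes in $[2^{-B},2^B]$. Let $\pi$ be a known product distribution and let $\eta\in(0,1)$. With probability at least $1-\eta$, the TT returned by Algorithm~\ref{alg:strat} satisfies
\[
|\tilde\T(x)-\T(x)|\le420\,dp\,\mu\,|\T(x)|=\mathcal{O}(d^2r\mu/\eta)\,|\T(x)| .
\]
With $\Lambda=drB\log_2(n)/\eta$, the algorithm reads $n\Lambda^{\mathcal{O}(r)}$ entries, returns cores of size $n\Lambda^{\mathcal{O}(r^2)}$, and uses $n^{\mathcal{O}(1)}\Lambda^{\mathcal{O}(r^2)}$ operations. None of these bounds depends on $\mu$.
\end{theorem}

We do not know whether a comparable error can be reached in time that is also polynomial in $r$.

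\section{A matching lower bound for the precision}\label{sec:hard}

First order perturbation theory suggests an error of $\kappa\mu$, so the square in Theorem~\ref{thm:scale} might look like an artifact of the proof. In this section we show that it is necessary, under the following assumption.

\begin{assumption}[Pseudorandom functions in $\mathrm{NC}^1$]\label{ass:prf}
For each $\lambda$ there is a distribution on functions $f:\{0,1\}^\lambda\to\{0,1\}$, each computed by a fan-in two circuit of depth $\mathcal{O}(\log\lambda)$, such that no randomized polynomial time algorithm with query access distinguishes $f$ from a uniformly random function with nonnegligible advantage.
\end{assumption}

The assumption follows from the hardness of factoring Blum integers, and also from the decisional Diffie--Hellman assumption~\cite{NR}.

\begin{theorem}\label{thm:hard}
Let Assumption~\ref{ass:prf} hold and fix $\varepsilon\in(0,1)$. Consider the instances in which $n=2$, the tensor $\T$ has a representation with core sizes at most $10$ and $\kappa(x)\le\kappa$ on the support of $\pi$, the tensor $\X$ satisfies~\eqref{eq:noise} and has integer entries of $\mathcal{O}(d)$ bits, and
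\[
\kappa^{2-\varepsilon}\mu\le2^{-\varepsilon d/20}.
\]
No randomized algorithm with running time polynomial in $d$ can, on all these instances, output a Boolean circuit that gives the sign of $\T(x)$ with probability at least $2/3$.
\end{theorem}

Thus no polynomial time algorithm achieves relative error ${\rm poly}(d)\,\kappa^{2-\varepsilon}\mu$, in any output format that can be evaluated in polynomial time. Likewise, the product structure in Theorem~\ref{thm:strat} cannot be dropped.

The construction in Appendix~\ref{app:hard} has two parts. First, a TT of small rank can compute a pseudorandom bit from repeated copies of an input~\cite{Bar}. Repeating the input is a classical device in hardness proofs for learning~\cite{PW,KV}. We add a large multiple of a linear form that vanishes exactly when the copies agree. Relative noise then erases the information in all other queries, a role played by digital signatures in~\cite{AK}. Used once, this device gives a representation with $\kappa\approx1/\mu$.

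Second, we compute the bit four times and combine the results through
\begin{equation}\label{eq:Phi}
\Phi(\phi_1,\phi_2,\phi_3,\phi_4)=\phi_1\phi_4+\phi_1\phi_2(1-\phi_4)+(1-\phi_1)\phi_3\phi_4 .
\end{equation}
This polynomial takes the values $0$ and $1$ at $(0,0,0,0)$ and $(1,1,1,1)$, and its gradient vanishes at both points. As a result, a large partial product on the left never meets a large one on the right, and $\kappa$ drops to about $\mu^{-1/2}$.

\begin{remark}[The obstruction is computational]
By Fact~\ref{fact:vc}, any TT of rank $r$ that is consistent with~\eqref{eq:noise} at $\mathcal{O}(\eta^{-1}dnr^2\log d\log(2/\eta))$ random words is consistent at $x$ with probability $1-\eta$. Its relative error there is at most $3\mu$, whatever the value of $\kappa$. A small sample therefore determines almost all digits, and the loss of $2\log_2\kappa$ bits comes from the limit on running time.
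\end{remark}

\appendix

\section{Imported results}\label{app:tools}
This appendix states the standard tools used in the proofs.

\begin{fact}[\cite{GJ,BEHW}]\label{fact:vc}
Let a family of sets be indexed by $m$ real parameters. Suppose that membership is a fixed Boolean combination of $s$ polynomial equations and inequalities, of degree at most $q$ in the parameters and in fixed real features of the point. Then the family has VC dimension $\mathcal{O}(m\log(2sq))$. Consequently, if $p\ge C\eta^{-1}m\log(2sq)\log(2/\eta)$ points are drawn independently from $\pi$, then with probability at least $1-\eta/2$, every set in the family that contains all of them has $\pi$-measure at least $1-\eta/2$.
\end{fact}

\begin{fact}[Auerbach's lemma, see~\cite{LT}]\label{fact:auerbach}
Every finite dimensional normed space has a basis of unit vectors $f_j$ such that $\max_j|c_j|$ is at most the norm of $\sum_jc_jf_j$, for all coefficients $c_j$.
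\end{fact}

\begin{fact}[\cite{Bar}]\label{fact:barrington}
A Boolean function with a fan-in two circuit of depth $D$ can be written as $f(z)=e_1^T\Pi_1(z_{i_1})\cdots\Pi_t(z_{i_t})e_2$, where $t=4^D$ and the $\Pi_j(a)$ are $5\times5$ permutation matrices.
\end{fact}

We also use that $h$ affine functions on $\R^m$ have at most $\sum_{i\le m}2^i\binom hi\le(2h+1)^m$ sign vectors in $\{-,0,+\}^h$. The last tool is a standard property of leverage scores.

\begin{lemma}\label{lem:loo}
Let $\varphi_0,\dots,\varphi_p$ be independent and identically distributed vectors in $\R^r$. With probability at least $1-2r/(p+1)$, we have $\varphi_0=\sum_{i\ge1}c_i\varphi_i$ for some $c$ with $\|c\|\le1$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the row space of $[\varphi_0,\dots,\varphi_p]$. By symmetry $\mathbb{E}\,\Pi_{00}\le r/(p+1)$, so $\Pi_{00}\le1/2$ with the stated probability. Since $\varphi_0=\sum_{i\ge0}\Pi_{i0}\varphi_i$, we can take $c_i=\Pi_{i0}/(1-\Pi_{00})$. Then $\|c\|^2=\Pi_{00}/(1-\Pi_{00})\le1$.
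\end{proof}

\section{Error analysis of TT-Rel-Scale}\label{app:scale}
We show that the linear program has a good solution, that every solution extends to most words, and that the evaluation is accurate at those words. We fix the representation of $\T$ throughout. By~\eqref{eq:noise}, $0.8|\T|\le\langle\X\rangle\le3|\T|$ entrywise.

\subsection{Existence and extension of the scaling}

\begin{lemma}\label{lem:feasible}
If $\kappa(z^i)\le\kappa$ for all $i$, then~\eqref{eq:LP} is feasible and $1\le\hat\kappa\le12\kappa$.
\end{lemma}

\begin{proof}
For $1\le k<d$, take $\ell_k(i)=\|L_k(z^i)\|$ and $\rho_k(j)=3\|R_k(z^j)\|$. These are positive because $\T(z^i)\ne0$. Take $\gamma_k(a)=3\|A_k(a)\|$. If $A_k(a)=0$, then no sample has the letter $a$ at position $k$, and we take $\gamma_k(a)=1$. The constraints on the left follow from submultiplicativity. The products on the right are at most $9\kappa|\T(z^i)|\le12\kappa\langle\X(z^i)\rangle$. The second line of~\eqref{eq:LP} with $i=j$ gives $\hat\kappa\ge1$.
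\end{proof}

The computed scaling need not resemble the one in this proof. Given the computed scaling, call $x$ \emph{covered} if $\T(x)\ne0$ and there are vectors $\hat w_k,\hat c_k\in\R^p$, $1\le k<d$, such that
\[
L_k(x)=\sum_i\hat w_k(i)\frac{L_k(z^i)}{\ell_k(i)},\qquad R_k(x)=\sum_j\hat c_k(j)\frac{R_k(z^j)}{\rho_k(j)},
\]
and, with $\hat w_0=\hat c_d=1$,
\begin{equation}\label{eq:covered}
\|\hat w_k\|\|\hat c_k\|\le K|\T(x)|\quad(1\le k<d),\qquad\|\hat w_{k-1}\|\gamma_k(x_k)\|\hat c_k\|\le K|\T(x)|\quad(1\le k\le d).
\end{equation}

\begin{lemma}\label{lem:extend}
The probability that~\eqref{eq:LP} is feasible and $x$ is not covered is at most $\eta$.
\end{lemma}

\begin{proof}
Each sample $z^i$ is covered, with $\hat w_k=\ell_k(i)e_i$ and $\hat c_k=\rho_k(i)e_i$. For a general word, $\hat w_k$ exists if and only if $L_k(x)Z_kL_k(x)^T=0$, where $Z_k$ projects onto the orthogonal complement of the vectors $L_k(z^i)$. The smallest value of $\|\hat w_k\|^2$ is then $L_k(x)S_kL_k(x)^T$, where
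\[
S_k=\Bigl(\sum_i\ell_k(i)^{-2}L_k(z^i)^TL_k(z^i)\Bigr)^\dagger .
\]
The same holds for $\hat c_k$, with matrices $Z_k'$ and $S_k'$.

Now regard $Z_k,Z_k',S_k,S_k'$, the numbers $\gamma_k(a)^2$, and $K^2$ as free parameters. There are at most $4dr^2+dn+1$ of them. After squaring~\eqref{eq:covered}, being covered is a conjunction of $\mathcal{O}(d)$ polynomial conditions of bounded degree. Their variables are these parameters and the features $L_k(x)$, $R_k(x)$, $\T(x)$, and the indicators of the letters of $x$. The resulting family of sets does not depend on the samples, so Fact~\ref{fact:vc} applies.
\end{proof}

\subsection{Deterministic bound at a covered word}

\begin{lemma}\label{lem:covered}
Let $\xi=27p\nu K^2$ and suppose that $d\xi\le1/8$. Then every covered word satisfies $|\tilde\T(x)-\T(x)|\le2d\xi\,|\T(x)|$.
\end{lemma}

\begin{proof}
\emph{Step 1 (exact relations).} Let $G_k^\circ$ and $H_k^\circ$ be the matrices~\eqref{eq:scaled} for $a=x_k$, with $\T$ in place of $\X$. Put
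\[
\tau=\frac{\T(x)}{\prod_j\gamma_j(x_j)},\qquad\bar w_k=\frac{\hat w_k}{\prod_{j\le k}\gamma_j(x_j)},\qquad\bar c_k=\frac{\hat c_k}{\prod_{j>k}\gamma_j(x_j)},
\]
where $\bar w_k$ is a row and $\bar c_k$ is a column. Write $\omega_k=\|\bar w_k\|$ and $\zeta_k=\|\bar c_k\|$. The TT representation gives
\[
\bar w_{k-1}G_k^\circ=\bar w_kH_k^\circ,\qquad H_k^\circ\bar c_k=G_{k+1}^\circ\bar c_{k+1},\qquad\bar w_{k-1}G_k^\circ\bar c_k=\tau,
\]
and~\eqref{eq:covered} becomes
\begin{equation}\label{eq:products}
\omega_k\zeta_k\le K|\tau|,\qquad\omega_{k-1}\zeta_k\le K|\tau| .
\end{equation}
The entries of $H_k^\circ$ are at most $5/4$ in magnitude, so $|\tau|\le\frac54p\,\omega_k\zeta_k$. Together with~\eqref{eq:products}, this yields $\omega_{k-1}\le\frac54pK\omega_k$ for $1\le k<d$.

\emph{Step 2 (noise and projection).} Each scaled entry has error at most $\frac54\mu$. Hence the matrices in lines~5 and~6 of Algorithm~\ref{alg:build} are within $\epsilon=\frac54\mu p\sqrt{n+1}$ of their noiseless versions, which have rank at most $r$. Each of the two projections therefore changes a block by at most $\epsilon$. It follows that $U_kH_kV_k^T$ and $U_{k-1}G_kV_k^T$ are within $3\epsilon\le\nu$ of $H_k^\circ$ and $G_k^\circ$. For $w_k=\bar w_kU_k$ and $c_k=V_k^T\bar c_k$, we obtain
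\begin{equation}\label{eq:residuals}
\begin{gathered}
\|w_{k-1}G_k-w_kH_k\|\le\nu(\omega_{k-1}+\omega_k),\qquad\|H_kc_k-G_{k+1}c_{k+1}\|\le\nu(\zeta_k+\zeta_{k+1}),\\
|w_{k-1}G_kc_k-\tau|\le\nu K|\tau| .
\end{gathered}
\end{equation}
The hypothesis implies $\nu K\le1/100$. Since $\|H_k\|\le p$, Step~1 and~\eqref{eq:residuals} also give $\|w_{k-1}G_k\|\le2p\,\omega_k$ for $1\le k<d$.

\emph{Step 3 (induction).} We claim that, for each $k\le d$, condition~\eqref{eq:hyp} holds for all $j<k$ and
\begin{equation}\label{eq:energy}
c_k^TQ_kc_k\le(k-1)\,\xi^2\tau^2 .
\end{equation}
This is trivial for $k=1$. Assume it for some $k<d$. By Lemma~\ref{lem:ellipsoid}, every $c$ satisfies $(v_kc)^2\le2\|w_{k-1}G_k\|^2\|c\|^2+4d\,c^TQ_kc$. Therefore $t_k\le3p\,\omega_k$.

For a lower bound on $t_k$, we test with $c_k$. Lemma~\ref{lem:ellipsoid}, \eqref{eq:residuals}, and~\eqref{eq:energy} give $|v_kc_k|\ge(1-\nu K-\sqrt2\,d\xi)|\tau|\ge0.8|\tau|$. Thus
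\[
t_k^2\zeta_k^2\ge(v_kc_k)^2-4d\,c_k^TQ_kc_k\ge(0.64-1/16)\,\tau^2\ge\tau^2/4 .
\]
By~\eqref{eq:products}, the two bounds on $t_k$ imply
\[
\omega_{k-1}+\omega_k\le\frac{2K|\tau|}{\zeta_k}\le s_k\le12pK\omega_k .
\]
The lower bound on $s_k$ and~\eqref{eq:residuals} give~\eqref{eq:hyp} for $j=k$. Next, take $c'=c_k$ in~\eqref{eq:rec}. The upper bound on $s_k$ and~\eqref{eq:products} give
\[
c_{k+1}^TQ_{k+1}c_{k+1}-c_k^TQ_kc_k\le\nu^2s_k^2\bigl(\zeta_k^2+(\zeta_k+\zeta_{k+1})^2\bigr)\le720\,p^2\nu^2K^4\tau^2\le\xi^2\tau^2 .
\]
This proves the claim. Finally, $c_d=1$, so Lemma~\ref{lem:ellipsoid} gives $|v_d-\tau|\le(\sqrt2\,d\xi+\nu K)|\tau|\le2d\xi|\tau|$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:scale} and Corollary~\ref{cor:mass}}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
Except with probability $p\delta+\eta$, Lemmas~\ref{lem:feasible} and~\ref{lem:extend} show that $\hat\kappa\le12\kappa$ and that $x$ is covered. If $d\xi\le1/8$, we apply Lemma~\ref{lem:covered}. Otherwise $\tilde\T=0$, and the relative error is $1<8d\xi$. In both cases it is at most $8d\xi=9720\,dp^2\sqrt n\,\hat\kappa^2\mu$.
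\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mass}]
Write $|\cdot|_\alpha$ for the $\ell^\alpha$ norm of a function, and normalize $|\T|_\alpha=1$. In a representation with minimal core sizes, the functions $L_k(\cdot)e_j$ on $[n]^k$ are linearly independent. By Fact~\ref{fact:auerbach} and a change of basis at each separation, we can arrange that $|L_k(\cdot)e_j|_\alpha=1$ and $\|c\|\le\sqrt r\,|L_k(\cdot)c|_\alpha$ for all $c$. Both statements also hold for $k=0$ and $k=d$. Consequently,
\begin{gather*}
\|L_{k-1}(u)\|\le\sum_j|L_{k-1}(u)e_j|,\qquad\|R_k(y)\|\le\sqrt r\,|\T(\cdot,y)|_\alpha,\\
\|A_k(a)\|\le\sum_j\|A_k(a)e_j\|\le\sqrt r\sum_j|L_k(\cdot,a)e_j|_\alpha .
\end{gather*}
As functions of $u$, $y$, and $a$, these have $\ell^\alpha$ norms at most $r$, $r^{1/2}$, and $r^{3/2}$. Their product, as a function of $(u,a,y)$, has $\ell^\alpha$ norm at most $r^3$.

It follows that the $k$th ratio in the definition of $\kappa(x)$ has $L^\alpha(\pi)$ norm at most $r^3$ when $\pi\propto|\T|^\alpha$. When $\pi\propto|\X|^\alpha$, the norm is at most $\frac{1+\mu}{1-\mu}r^3\le2r^3$. Summing over $k$ gives $\mathbb{E}\,\kappa(x)\le2dr^3$. By Markov's inequality, Theorem~\ref{thm:scale} applies with $\delta=\eta/p$ and $\kappa=2dr^3p/\eta$.
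\end{proof}

\begin{remark}[Bit complexity]\label{rem:bits}
For rational input, the method has a polynomial time implementation on a Turing machine, the model of Theorem~\ref{thm:hard}. Round the scale factors, $\nu$, and each $t_k$ up to powers of two, and enlarge $K$ accordingly. Omit the projections by taking $U_k=V_k=I$. Only the absolute constants change. At a covered word, the argument of Step~1 gives $\omega_k\le\frac54pK\omega_{k-1}$ and $\zeta_{k+1}\le\frac54pK\zeta_k$, with $\omega_0=1$ and $\zeta_1\le K|\tau|$. Hence $|\log t_k|=\mathcal{O}(d\log(pK))$, and we can return $0$ outside this range. The matrices $Q_k$ and vectors $v_k$ arise from block elimination in one rational linear system of polynomial size, so they have polynomially many bits.
\end{remark}

\section{Error analysis of TT-Rel-Strat}\label{app:strat}
This appendix proves Theorem~\ref{thm:strat}. We can assume $\mu\le1/(5d)$, since otherwise the zero tensor satisfies the bound.

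\subsection{The representative prefixes}
Call a word $x$ \emph{tracked} if $\X(u_{k-1},x_k,x_{>k})\approx\X(u_k,x_{>k})$ for $1\le k\le d$. In that case the numbers $|\X(u_k,x_{>k})|$, $0\le k\le d$, are either all zero or pairwise within a factor $e$. The first is $|\X(x)|$ and the last is $|\X(u_d)|$.

\begin{lemma}\label{lem:tracked}
We always have $|\cP_k|\le W:=(40MdB)^r$. A word drawn from $\pi$ is tracked with probability at least $1-2d\theta$.
\end{lemma}

\begin{proof}
Consider the affine functions $L\mapsto LR_k(y)-t$, where $y$ is a test suffix and $t$ is $0$ or $\pm e^{j/(2d)}$ for an integer $|j|\le2d(B+1)$. There are at most $18MdB$ of them. Suppose that $L_k(u)$ and $L_k(u')$ have the same sign vector. Then $\T(u,y)$ and $\T(u',y)$ are both zero or within a factor $e^{1/(2d)}$, for each test suffix. Since $\frac{1+\mu}{1-\mu}\le e^{1/(2d)}$, the two prefixes are close. Members of $\cP_k$ therefore have distinct sign vectors, which proves the first claim.

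Given $\cP_{k-1}$, there are at most $(nW)^2$ pairs of candidates. A pair for which $\approx$ fails on a set of suffixes of measure above $\theta$ is declared close with probability at most $e^{-\theta M}$. The choice of $M$ gives $(nW)^2e^{-\theta M}\le\theta$. Because $\pi$ is a product, $x_{>k}$ is independent of $(u_{k-1},x_k,u_k)$. So step $k$ fails with probability at most $2\theta$.
\end{proof}

\subsection{The TT structure}
The minimum in~\eqref{eq:rec} depends on $c$ only through $G_{k+1}c$. Hence $Q_k=G_k^TZG_k$ for some $Z\succeq0$, and the range of $Q_k(\cS_k,\cS_k)$ lies in the range of $V$. The rounding in~\eqref{eq:stratP} has norm at most $2\nu^2$, so
\begin{equation}\label{eq:sandwich}
Q_k(\cS_k,\cS_k)+4\nu^2I\preceq P_k\preceq Q_k(\cS_k,\cS_k)+8\nu^2I .
\end{equation}
Thus~\eqref{eq:stratP} is an admissible choice in Section~\ref{sec:recursion}. Both $F_k$ and $\sigma_{k+1}$ are functions of $\sigma_k$ and $x_{k+1}$. The cores in line~8 of Algorithm~\ref{alg:strat} therefore contract to $|\X(u_d)|v_d$.

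We now count the states. There are at most $nW$ pairs $(u_{k-1},x_k)$, and each determines $u_k$ and $G_k$. Since $G_k$ has rank at most $r$, the matrix $Q_k$ lies in a fixed linear space of dimension at most $r^2$. The set $\cS_k$ is determined by the signs of $p$ affine functions on this space, so it takes at most $(2p+1)^{r^2}$ values. The trace of $Q_k(\cS_k,\cS_k)$ is at most $180dp\nu^2$, so $\hat Z$ takes at most $(90dpr+3)^{r^2}$ values. This gives $n\Lambda^{\mathcal{O}(r^2)}$ states, each with a block of size $p$. The number of entries read is $\mathcal{O}(dnW(M+p^2))$. The stated costs follow.

\subsection{Proof of the error bound}
\emph{Step 1 (bounded data).} The matrices~\eqref{eq:stratGH} for the test word $x$ use at most $2dp^2$ sampled words. Each has the representative $u_k$ at the relevant separation. Given the transitions, each has distribution $\pi$, because its prefix is a conditional redraw of a prefix of $x$ and its other letters are independent draws. By Lemma~\ref{lem:tracked}, $x$ and all these words are tracked except with probability $(1+2dp^2)\,2d\theta\le\eta/2$. Call this event $E$.

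On $E$, the scaled entries before truncation are at most $e$ in magnitude. Let $G_k^\circ$ and $H_k^\circ$ be the matrices~\eqref{eq:stratGH} with the same $D(u_k)$ but with entries of $\T$. They have rank at most $r$, so the truncation at most doubles the error. Therefore
\[
\|G_k-G_k^\circ\|,\ \|H_k-H_k^\circ\|\le\frac{2ep\mu}{1-\mu}\le\nu .
\]
If $\T(x)=0$, then $\X(u_d)=0$ and the output is exact. From now on we assume $\T(x)\ne0$.

\emph{Step 2 (rows).} Given the transitions and $u_k$, the prefix $x_{\le k}$ and the members of $\I(u_k)$ are independent and identically distributed. By Lemma~\ref{lem:loo}, except with probability $2dr/(p+1)\le\eta/4$, we have $L_k(x)=w_kL_k(\I(u_k))$ with $\|w_k\|\le1$ for all $k<d$. Then $w_{k-1}G_k^\circ=w_kH_k^\circ$. On $E$, condition~\eqref{eq:hyp} follows with $s_k=2$.

\emph{Step 3 (columns that are kept).} Call a word $z$ \emph{$k$-regular} if it is tracked, $\X(z)\ne0$, and for each $1\le j\le k$ there is a vector $\hat c_j$ supported on $\cS_j$ with $\|\hat c_j\|\le1$ and
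\[
\frac{R_j(z)}{|\X(u_j,z_{>j})|}=R_j(\J_{>j})D(u_j)^\dagger\hat c_j .
\]
Here $u_j$ and $\cS_j$ are computed along $z$. We claim that, on $E$,
\begin{equation}\label{eq:kept}
Q_k(i,i)\le180\,d\nu^2\quad\text{whenever }z=(x_{\le k},y_i)\text{ is $(k-1)$-regular,}
\end{equation}
where $y_i$ is the $i$th member of $\J_{>k}$ and $1\le k\le d$.

To see this, put $c_k=e_i$ and $c_j=\hat c_j|\X(u_j,z_{>j})|/|\X(u_k,y_i)|$ for $j<k$. Since $z$ is tracked, $\|c_j\|\le e$. The TT representation gives $H_j^\circ c_j=G_{j+1}^\circ c_{j+1}$, and so $\|H_jc_j-G_{j+1}c_{j+1}\|\le2e\nu$. By~\eqref{eq:rec} and~\eqref{eq:sandwich},
\[
c_{j+1}^TQ_{j+1}c_{j+1}\le c_j^TQ_jc_j+8e^2\nu^2+16e^2\nu^2 .
\]
Summing over $j$ proves~\eqref{eq:kept}, because $24e^2<180$.

\emph{Step 4 (the test word is regular).} Fix $k<d$. Condition on the transitions, all row lists, the lists $\J_{>j}$ for $j<k$, and $x_{\le k}$. These determine the set $Y$ of suffixes $y$ for which $(x_{\le k},y)$ is $(k-1)$-regular. Put $\varphi(y)=R_k(y)/|\X(u_k,y)|$ for $y\in Y$, and $\varphi(y)=0$ otherwise. Under this conditioning, $x_{>k},y_1,\dots,y_p$ are still independent and identically distributed. By Lemma~\ref{lem:loo} and a union bound, except with probability $\eta/4$, for every $k<d$ we have $\varphi(x_{>k})=\sum_i\hat c_k(i)\varphi(y_i)$ with $\|\hat c_k\|\le1$.

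We can take $\hat c_k(i)=0$ when $y_i\notin Y$. On $E$, the vector $\hat c_k$ is then supported on $\cS_k$ by~\eqref{eq:kept}. So if $x$ is $(k-1)$-regular, it is $k$-regular. As $x$ is $0$-regular, it is $(d-1)$-regular, and~\eqref{eq:kept} gives $Q_d\le180\,d\nu^2$.

\emph{Step 5 (conclusion).} The three events hold together with probability at least $1-\eta$. We have $w_{d-1}G_d^\circ=\T(x)/|\X(u_d)|$ and $|\X(u_d)|\le e(1+\mu)|\T(x)|\le3|\T(x)|$. Lemma~\ref{lem:ellipsoid} now gives
\[
|\tilde\T(x)-\T(x)|\le\bigl(\sqrt{360}\,d\nu+\nu\bigr)|\X(u_d)|\le60\,d\nu\,|\T(x)|=420\,dp\mu\,|\T(x)| .
\]
This proves Theorem~\ref{thm:strat}.\qed

\section{Proof of the lower bound}\label{app:hard}
This appendix proves Theorem~\ref{thm:hard}. We use the letters $\{0,1\}$.

\subsection{Tensor definitions}
Let $f$ be as in Assumption~\ref{ass:prf}. Write it as in Fact~\ref{fact:barrington}, padded to a length $t\ge2$ that depends only on $\lambda$ and is polynomial in $\lambda$. A \emph{block} is a word $y=(y^1,\dots,y^t)$ of length $m=t\lambda$, with each $y^j\in\{0,1\}^\lambda$. It is \emph{valid} if all $y^j$ are equal. With ${\rm int}(\cdot)$ denoting the binary value, define
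\[
h(y)=e_1^T\Pi_1(y^1_{i_1})\cdots\Pi_t(y^t_{i_t})e_2,\qquad g(y)=\sum_{j=2}^t2^{\lambda(j-2)}\bigl({\rm int}(y^j)-{\rm int}(y^1)\bigr).
\]
Then $h\in\{0,1\}$, and $h(y)=f(y^1)$ on valid blocks. The function $g$ is an integer linear form in the letters, whose coefficients have absolute sum at most $2^m$. It vanishes exactly on valid blocks, because each difference is smaller than $2^\lambda$ in magnitude.

Let $\Delta=2^{4m+6}$ and $\beta=2\lceil C_0m/\varepsilon\rceil$, with $C_0$ large enough that $2^\beta\ge\Delta^{16}$. For $i=1,\dots,4$, define a power of two $E_i$ by $E_i^2=2^\beta\Delta^{2^{i-1}}$. A word $x$ consists of four blocks $y_1,\dots,y_4$ and of padding letters, which are ignored. With $\Phi$ from~\eqref{eq:Phi}, set
\[
\phi_i=h(y_i)+E_i^2g(y_i),\qquad\T(x)=2\Phi(\phi_1,\phi_2,\phi_3,\phi_4)-1 .
\]
To sample from $\pi$, draw $z$ uniformly from $\{0,1\}^\lambda$, set every block to $(z,\dots,z)$, and set the padding to zero. At such a word, $\T(x)=2f(z)-1$.

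\subsection{Rank and conditioning}

\begin{lemma}\label{lem:cond}
With suitable padding, $\T$ has order $d=4\beta+\mathcal{O}(m)$ and a representation with core sizes at most $10$, in which $\kappa(x)\le2^{\beta/2+Cm}$ on the support of $\pi$.
\end{lemma}

\begin{proof}
We describe the train by its action on the row vector $L_k$. There are three operations.
\begin{itemize}[leftmargin=*,noitemsep]
\item A fixed linear map uses one padding site.
\item Multiplying one coordinate by $2^j$ uses $j$ padding sites, each of which doubles it.
\item Multiplying one coordinate by $\psi_i=\phi_i/E_i^2=g(y_i)+h(y_i)/E_i^2$ uses the sites of block $i$. Within the block, the coordinate is replaced by five coordinates for $h$ and two for $g$. The latter pair is updated by $\left[\begin{smallmatrix}1&g_ja\\0&1\end{smallmatrix}\right]$, where $a$ is the letter and $g_j$ is its coefficient. Any product of consecutive matrices in this operation has norm at most $2^{m+2}$.
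\end{itemize}
The train starts with the vector $(1,1)$ and has four phases.
\begin{enumerate}[leftmargin=*,noitemsep]
\item Multiply the second coordinate by $\psi_1$ and then by $E_1^2$. Map the result $(1,\phi_1)$ to $(1,\phi_1,\phi_1,1-\phi_1)$.
\item Multiply the third coordinate by $E_2$, then by $\psi_2$, then by $E_2$.
\item Multiply the fourth coordinate by $E_3$, then by $\psi_3$, then by $E_3$.
\item Map $(a_1,a_2,a_3,a_4)$ to $(2a_3-a_1,\,2(a_2-a_3+a_4))$. Multiply the second coordinate by $E_4^2$ and then by $\psi_4$. Add the two coordinates.
\end{enumerate}
This computes $\T$. The core sizes are at most $4+6=10$, and $d=4+4m+\sum_i\log_2E_i^2=4\beta+\mathcal{O}(m)$.

Now let $x$ lie in the support of $\pi$, so that all $\phi_i$ equal a bit $f$ and $\psi_i=f/E_i^2$. Just before the linear map in phase~1, we have $R_k=(2f-1,0)^T$. So throughout the two multiplications of this phase, only the first coordinate of $R_k$ is nonzero, while $\|L_k\|=\mathcal{O}(2^m)$. Symmetrically, just after the first map in phase~4, we have $L_k=(2f-1,0)$. Throughout the rest of that phase, $\|L_k\|=1$ and $\|R_k\|=\mathcal{O}(2^m)$.

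At both ends of phase~2 and of phase~3, a direct computation gives
\[
L_k=\bigl(1,\ f,\ f,\ \ast\bigr),\qquad R_k=\bigl(-1,\ 2f,\ \ast,\ 2f\bigr)^T,
\]
where the starred entries are at most $2$ in magnitude. In phase~2, the working coordinate enters from the left with value $f$ and from the right with value $2(1-f)$. In phase~3, the corresponding values are $1-f$ and $2f$. In each case one of the two is zero. So during phase $i\in\{2,3\}$, the partial products on one side stay bounded by a constant. On the other side they are $\mathcal{O}(2^mE_i)$, since the second multiplication by $E_i$ comes only after the factor $\psi_i\le E_i^{-2}$.

Every matrix in the train has norm $\mathcal{O}(2^m)$, and $|\T(x)|=1$. Hence $\kappa(x)=\mathcal{O}(4^mE_3)$, with $E_3=2^{\beta/2}\Delta^2$.
\end{proof}

\subsection{Simulating the noisy tensor}
Put $\hat\phi_i=f(y_i^1)$ if block $i$ is valid, and $\hat\phi_i=E_i^2g(y_i)$ otherwise. Define $\X(x)=2\Phi(\hat\phi_1,\dots,\hat\phi_4)-1$. This is an integer of $\mathcal{O}(d)$ bits, and it can be computed with at most four queries to $f$.

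\begin{lemma}\label{lem:sim}
The tensor $\X$ satisfies~\eqref{eq:noise} with $\mu=2^{7-\beta}$.
\end{lemma}

\begin{proof}
Fix $x$, and substitute the bits $\hat\phi_i=\phi_i$ of the valid blocks into $2\Phi-1$. What remains is a multilinear polynomial in the other variables, with integer coefficients of absolute sum at most $11$. If it is the zero polynomial, then $\X(x)=\T(x)=0$.

Otherwise, consider its monomials $\prod_{i\in S}\hat\phi_i$. For distinct sets $S$, the products $\prod_{i\in S}E_i^2$ differ by a factor of at least $\Delta$. Indeed, the sums $\sum_{i\in S}2^{i-1}$ are distinct integers in $[0,15]$, and $2^\beta\ge\Delta^{16}$. The products $\prod_{i\in S}|g(y_i)|$ lie in $[1,2^{4m}]$. So distinct monomials differ in magnitude by a factor of at least $64$.

Let $Z$ be the largest magnitude of a monomial with a nonzero coefficient. Then $|\X(x)|\ge(1-10/64)Z$. Since $|\phi_i/\hat\phi_i-1|\le2^{-\beta}$ for each invalid block, $|\X(x)-\T(x)|\le55\cdot2^{-\beta}Z$. Therefore $|\T(x)|\ge Z/2$, and the claim follows.
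\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
Take $\kappa=2^{\beta/2+Cm}$ and $\mu=2^{7-\beta}$. For large $C_0$ we have $d\le5\beta$ and
\[
\kappa^{2-\varepsilon}\mu\le2^{-\varepsilon\beta/2+2Cm+7}\le2^{-\varepsilon\beta/4}\le2^{-\varepsilon d/20}.
\]
By Lemmas~\ref{lem:cond} and~\ref{lem:sim}, $(\T,\X,\pi)$ is an admissible instance, and $d$ is polynomial in $\lambda$.

Suppose that an algorithm as in the theorem exists. Given query access to a function $f$, we run it up to its time bound. We answer its queries with the formula for $\X$, and we sample $\pi$ directly. Neither step needs a circuit for $f$. We then draw a fresh $z$, evaluate the returned circuit at the corresponding word, and accept if it gives the sign of $2f(z)-1$.

If $f$ is pseudorandom, we accept with probability at least $2/3$. If $f$ is uniformly random, then $z$ was queried earlier with probability at most ${\rm poly}(\lambda)2^{-\lambda}$. Otherwise $f(z)$ is independent of the circuit. So we accept with probability at most $1/2+{\rm poly}(\lambda)2^{-\lambda}$. This contradicts Assumption~\ref{ass:prf}.\qed

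\end{document}
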